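\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\kgr}{\kappa_{\mathrm{gr}}}
\newcommand{\half}[1]{\|#1\|_{L^{1/2}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Time Meshes for Symplectic Euler Approximation of Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
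\maketitle

\begin{abstract}
This work determines, to leading order, the smallest error in the value of an optimal control problem that the Symplectic Euler method can reach with $N$ time steps of size $\mathcal{O}(1/N)$. The control set is compact, the data are $C^2$ in the state, and the discrete problem is minimized globally. We do not assume smoothness of the Hamiltonian or the value function, or uniqueness of the optimal control. The usual constant, the $L^{1/2}$ quasi-norm of the error density, is replaced by a relaxed length, by the value of a game between the mesh and the minimizer, or by zero. On singular arcs, rapidly oscillating time steps can beat every graded mesh by an arbitrarily large factor. Oscillating meshes also show that the a posteriori error representation of Karlsson, Larsson, Sandberg, Szepessy, and Tempone does not extend to Lipschitz Hamiltonians. In an example that satisfies their other hypotheses, the remainder has the same order as the leading term. Finally, we give examples with several optimal paths in which stopping by equidistribution requires arbitrarily many times more steps than uniform time stepping.
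\end{abstract}

\section{Introduction}
In this work, we ask which time mesh is best for the Symplectic Euler approximation of an optimal control problem, and how small the error is on that mesh. When an ordinary differential equation is integrated, the mesh is fitted to a given solution. In optimal control, the discrete solution is a minimizer that is selected after the mesh has been fixed, and it can take advantage of the mesh. We show that this affects the answer at leading order.

We consider the minimization of
\begin{equation}\label{eq:problem}
J(\alpha)=\int_0^T h(X,\alpha)\ud t+g(X(T)),\qquad X'=f(X,\alpha),\quad X(0)=x_0\in\rset^d,
\end{equation}
over measurable controls $\alpha:[0,T]\to\B$. With $C^2_b$ denoting the $C^2$ functions that are bounded together with their first two derivatives, our standing assumption is the following.
\begin{itemize}
\item[(A)] The set $\B$ is a compact convex subset of a Banach space, $a\mapsto(f(\cdot,a),h(\cdot,a))$ is a continuous affine map from that space into $C_b^2(\rset^d;\rset^{d+1})$, and $g\in C^2_b(\rset^d)$.
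\end{itemize}
Remark \ref{rem:scope} explains how non-affine problems are covered. Set
\[
\HH(x,\lambda,a):=\lambda\cdot f(x,a)+h(x,a),\qquad H(x,\lambda):=\min_{a\in\B}\HH(x,\lambda,a).
\]
In general, the Hamiltonian $H$ is only locally Lipschitz continuous. The minimal cost is $u_0:=u(x_0,0)$, where the value function $u$ is the viscosity solution of $u_t+H(x,u_x)=0$, $u(\cdot,T)=g$.

Consider a mesh $0=t_0<\dots<t_N=T$ with steps $\Delta t_n=t_{n+1}-t_n$ and maximal step $\tau$. A \emph{step control} equals a constant $\alpha_n\in\B$ on each $[t_n,t_{n+1})$. It generates
\begin{equation}\label{eq:scheme}
\begin{aligned}
X_{n+1}&=X_n+\Delta t_nf(X_n,\alpha_n), & X_0&=x_0,\\
\lambda_n&=\lambda_{n+1}+\Delta t_n\HH_x(X_n,\lambda_{n+1},\alpha_n), & \lambda_N&=g_x(X_N),
\end{aligned}
\end{equation}
and has the discrete cost $\bar J(\alpha):=\sum_n\Delta t_nh(X_n,\alpha_n)+g(X_N)$. Let $\bar\alpha$ be any global minimizer of $\bar J$, and let $\bar u_0:=\bar J(\bar\alpha)$. Differentiation of $\bar J$ shows that $\bar\alpha_n$ minimizes $\HH(X_n,\lambda_{n+1},\cdot)$. Where $H$ is differentiable, $f$ and $\HH_x$ in \eqref{eq:scheme} therefore equal $H_\lambda$ and $H_x$, and \eqref{eq:scheme} is the Symplectic Euler method. Moreover, $\bar u_0$ is the discrete value of \cite{KLSST,Sandberg}, because the running cost $\sup_\lambda(H(x,\lambda)-\lambda\cdot\beta)$ used there equals $\min\{h(x,a):f(x,a)=\beta\}$.

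Define
\[
q(x,\lambda,a):=-\tfrac12 f(x,a)\cdot\HH_x(x,\lambda,a),\qquad \rho_n:=q(X_n,\lambda_{n+1},\bar\alpha_n).
\]
The error, its a posteriori estimate, and the remainder are
\begin{equation}\label{eq:EetaR}
E:=\bar u_0-u_0,\qquad \eta:=\sum_n\Delta t_n^2\rho_n,\qquad R:=E-\eta.
\end{equation}

First-order convergence of the value was established in \cite{SS,Sandberg}. Karlsson, Larsson, Sandberg, Szepessy, and Tempone \cite[Theorem 2.4]{KLSST} proved that $R=\mathcal{O}(\tau^2)$ on all fine meshes. They assume that $H$ is bounded in $C^2$ and that
\begin{equation}\label{eq:theirs}
\begin{gathered}
u\text{ is bounded in $C^3$ near the optimal path, the discrete paths converge to it,}\\
\text{and }|\lambda_n-u_x(X_n,t_n)|\le C\tau\text{ on every mesh.}
\end{gathered}
\end{equation}
Following the theory for differential equations in \cite{Moon}, they equidistribute the indicators $\Delta t_n^2|\rho_n|$. For a limiting density $\rho$, this leads to the law
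\begin{equation}\label{eq:law}
N\cdot\TOL\approx\half{\rho}:=\Big(\int_0^T\sqrt{|\rho|}\ud t\Big)^2
\end{equation}
for the optimal number of steps at tolerance $\TOL$. They leave open whether the smoothness of $H$ can be dispensed with. The recent solver \cite{Ksous} applies the same indicators to regularizations of nonsmooth Hamiltonians and validates them numerically. Equidistributing grids for other schemes are constructed in \cite{LangSchmitt}, asymptotically optimal sampling grids for bilinear systems are studied in \cite{Grids}, and mesh nodes are treated as decision variables in \cite{Nita}. We know of no earlier determination of the optimal constant that allows singular arcs or several optimal paths.

Our main result, Theorem \ref{thm:main}, gives this constant for every problem satisfying (A). The competing meshes have steps at most $K/N$, where $K$ is fixed but arbitrarily large. We then obtain three further results.
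\begin{itemize}
\item On a singular arc, it can pay to alternate rapidly between long and short steps. For a unique scalar optimal control with $q$ positive, Corollary \ref{cor:scalar} states exactly when this happens.
\item The open problem of \cite{KLSST} has a negative answer for general meshes. Theorem \ref{thm:remainder} gives a condition that excludes every bound $R=\mathcal{O}(\tau^{1+\gamma})$, $\gamma>0$. In Example \ref{ex:failure}, \eqref{eq:theirs} holds and $R\ge c\tau$ on a sequence of quasi-uniform meshes.
\item With several optimal paths, the stopping test of \cite{KLSST} can force arbitrarily many times more steps than a uniform mesh needs; see Theorem \ref{thm:efficiency} and Example \ref{ex:many}.
\end{itemize}

The proofs use several known ideas. These are adjoint error representation \cite{BR,Moon}, relaxed controls \cite{Warga}, selection of minimizers by a first-order perturbation \cite{AB}, and cancellation of commutators by symmetric composition \cite{Strang}. Approximation by step controls beyond first order was studied by Veliov \cite{Veliov}.

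\begin{rem}[Scope of the assumption]\label{rem:scope}
Suppose only that $a\mapsto(f(\cdot,a),h(\cdot,a))\in C_b^2$ is continuous on a compact metric space. Taking the closed convex hull of its image as a new control set gives a problem that satisfies (A). This changes neither $u_0$, by the relaxation theorem \cite{Warga}, nor $H$, which determines the discrete value of \cite{KLSST}. Explicit $C^2$ dependence on time is included through a state variable $s$ with $s'=1$. Unbounded data can be cut off when all continuous and discrete paths stay in a bounded set, and we do so in the examples.
\end{rem}

\section{Optimal meshes and adaptivity}\label{sec:main}
In this section, we find the optimal constant and then study the remainder and the stopping test. We write $\Delta t(t):=\Delta t_n$ for $t\in[t_n,t_{n+1})$. Integrals in $t$ are over $[0,T]$, and $y_\pm:=\max\{\pm y,0\}$. For a control $\alpha$, let $X^\alpha$ be its state, let $\lambda^\alpha$ solve $-\lambda'=\HH_x(X^\alpha,\lambda,\alpha)$ with $\lambda(T)=g_x(X^\alpha(T))$, and put
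\[
q^\alpha(t,a):=q(X^\alpha(t),\lambda^\alpha(t),a).
\]
Discrete minimizers may oscillate, so we describe their limits by measures.

\begin{defn}
A \emph{Young measure} is a measure $\nu=\nu_t(\mathrm{d}a)\ud t$ on $[0,T]\times\B$, where each $\nu_t$ is a probability measure. Its barycenter is the control $\alpha(t)=\int a\,\nu_t(\mathrm{d}a)$, and we set
\[
q^\nu:=q^\alpha,\qquad\rho^\nu(t):=\int_\B q^\nu(t,a)\,\nu_t(\mathrm{d}a).
\]
We denote by $\Y$ the set of Young measures whose barycenter is optimal, and by $\D$ the closed convex hull of $\{\rho^\nu:\nu\in\Y\}$ in $L^2(0,T)$.
\end{defn}

We identify a control $\alpha$ with $\delta_{\alpha(t)}\ud t$. The Young measures form a sequentially weak-$*$ compact set. If $\nu^k\to\nu$, then $\int F\ud\nu^k\to\int F\ud\nu$ for each bounded $F$ that is measurable in $t$ and continuous in $a$; see \cite{Warga}. Since the state and dual equations are affine in $a$, the Arzel\`a--Ascoli theorem then gives convergence of the costs and uniform convergence $q^{\nu^k}\to q^\nu$. In particular, $\Y$ is nonempty and compact. The set $\D$ is bounded in $L^\infty$ and weakly compact in $L^2$.

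\begin{defn}
For $K\ge T$, let $\T(N,K)$ be the set of meshes with at most $N$ steps, each of length at most $K/N$. The \emph{optimal constant} is
\begin{equation}\label{eq:kappa}
\kappa:=\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \min_{\T(N,K)}N|E|.
\end{equation}
A sequence of meshes in $\T(N,K)$, with $K$ fixed and $N\to\infty$, is \emph{graded} with profile $w$ if $N\Delta t(\cdot)\to w$ in $L^1(0,T)$. The infimum of $\liminf N|E|$ over all graded sequences is denoted by $\kgr$.
\end{defn}

A mesh with at most $N$ steps has $\int\Delta t(t)^{-1}\ud t\le N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
N\int\Delta t(t)\,|\rho(t)|\ud t\ge\half{\rho}\qquad\text{for all }\rho\in L^\infty(0,T).
\end{equation}

The next theorem contains the approximation results that we need. In part (b) the mesh is given, while in part (c) the mesh and the control are constructed together.

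\begin{thm}\label{thm:approx}
Assume (A).
\begin{enumerate}
\item[(a)] For every mesh, every step control $\alpha$, and $t\in[t_n,t_{n+1})$,
\begin{gather}
|q(X_n,\lambda_{n+1},\alpha_n)-q^\alpha(t,\alpha_n)|\le C\tau,\label{eq:a0}\\
\begin{aligned}
\bar J(\alpha)-J(\alpha)&=\sum_n\Delta t_n^2\,q(X_n,\lambda_{n+1},\alpha_n)+\mathcal{O}\Big(\sum_n\Delta t_n^3\Big)\\
&=\int\Delta t(t)\,q^\alpha(t,\alpha(t))\ud t+\mathcal{O}\Big(\sum_n\Delta t_n^3\Big),
\end{aligned}\label{eq:a}
\end{gather}
with constants that depend only on the data.
\item[(b)] For each $\nu\in\Y$, uniformly over all meshes as $\tau\to0$,
\begin{equation}\label{eq:b}
E\le\int\Delta t(t)\,\rho^\nu(t)\ud t+o(\tau).
\end{equation}
If $\nu$ is a Lipschitz continuous control, then $o(\tau)$ can be replaced by $C\sum_n\Delta t_n^3$, where $C$ depends only on the data and the Lipschitz constant.
\item[(c)] Let $\nu\in\Y$, $\rho\in L^\infty(0,T)$, and $\delta>0$. Let $w\in C([0,T]\times\B)$ be positive, with $\int w^{-1}\ud\nu<1$. For all large $N$, there is a mesh in $\T(N,\max w)$ such that
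\begin{equation}\label{eq:c}
N\Big(E-\int\Delta t(t)\,\rho(t)\ud t\Big)\le\int w\,(q^\nu-\rho)\ud\nu+\delta.
\end{equation}
\end{enumerate}
\end{thm}

The proof is given in the appendix. Applying \eqref{eq:a} to $\bar\alpha$, we see that the remainder measures the true suboptimality of the computed control:
\begin{equation}\label{eq:R}
R=J(\bar\alpha)-u_0+\mathcal{O}\Big(\sum_n\Delta t_n^3\Big)\ge-C\sum_n\Delta t_n^3.
\end{equation}

\begin{lem}\label{lem:limit}
Assume (A). Every sequence of meshes with $\tau\to0$ has a subsequence along which $\bar\alpha$ converges to some $\nu\in\Y$ and
\begin{equation}\label{eq:unif}
\max_n\sup_{t_n\le t<t_{n+1}}|\rho_n-q^\nu(t,\bar\alpha(t))|\to0.
\end{equation}
Along a graded sequence with profile $w$,
\begin{equation}\label{eq:graded}
\lim NE=\lim N\eta=\inf_{\nu\in\Y}\int w\rho^\nu\ud t=\min_{\rho\in\D}\int w\rho\ud t.
\end{equation}
\end{lem}

\begin{proof}
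By \eqref{eq:a} and \eqref{eq:b}, $J(\bar\alpha)\le u_0+C\tau$. Every limit of the minimizers therefore lies in $\Y$, and \eqref{eq:unif} follows from \eqref{eq:a0}.

For a graded sequence, \eqref{eq:unif} gives $N\eta\to\int w\rho^\nu\ud t$ along each such subsequence. Hence $\liminf N\eta$ is at least the infimum in \eqref{eq:graded}. By \eqref{eq:b}, $\limsup NE$ is at most this infimum, and $N\eta\le NE+o(1)$ by \eqref{eq:R}. The last equality in \eqref{eq:graded} holds by linearity.
\end{proof}

We can now state the main result.

\begin{thm}[Optimal constant]\label{thm:main}
Assume (A). The value of \eqref{eq:kappa} is unchanged if $\limsup$ is replaced by $\liminf$, and it is given as follows.
\begin{enumerate}
\item If $q^\nu\ge0$ holds $\nu$-almost everywhere for every $\nu\in\Y$, then
\begin{equation}\label{eq:case1}
\kappa=\min_{\nu\in\Y}\Big(\int\sqrt{q^\nu}\ud\nu\Big)^2,
\end{equation}
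whereas $\kgr=\inf_{\nu\in\Y}\half{\rho^\nu}$.
\item If $\D$ contains a nonpositive function, then
\begin{equation}\label{eq:case2}
\kappa=\kgr=\max\big\{\half{\rho}:\rho\in\D,\ \rho\le0\big\}.
\end{equation}
\item If neither condition holds, then $\kappa=0$. In fact, there is a $K$ such that $\T(N,K)$ contains a mesh with $E=0$ for every large $N$.
\end{enumerate}
\end{thm}

\begin{rem}
If $\Y$ consists of a single ordinary control, and its density has one sign, we recover \eqref{eq:law}.

In Case 1, the minimizer helps to reduce the error. Along an ordinary control, $\int\sqrt q\ud t$ is the length $\int\sqrt{X'\cdot\lambda'/2}\ud t$, and \eqref{eq:case1} is the square of its relaxation. The square root is taken before the average over $\nu_t$ in $\kappa$, and after it in $\kgr$. The best step is proportional to $q^\nu(t,a)^{-1/2}$, so it follows the oscillations of the control.

In Case 2, the minimizer increases the size of the error by choosing a poorly resolved path. The mesh must then be fitted to a mixture of densities. Since $\half{\cdot}$ is concave on functions of one sign, a mixture can be more expensive than each of its components.
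\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If steps of length zero are allowed, $\T(N,K)$ becomes a compact convex subset of $\rset^N$ on which $E$ is continuous. The values of $NE$ thus fill an interval $[e^-_{N,K},e^+_{N,K}]$, and
\[
\min_{\T(N,K)}N|E|=\max\{e^-_{N,K},-e^+_{N,K},0\}.
\]
Let $\kappa^-$ be the right-hand side of \eqref{eq:case1} in Case 1, and $-\infty$ otherwise. Let $\kappa^+$ be minus the right-hand side of \eqref{eq:case2} in Case 2, and $+\infty$ otherwise. We show that $e^\pm_{N,K}\to\kappa^\pm$ when we first take either the upper or the lower limit in $N$, and then let $K\to\infty$. This implies $\kappa^-\le\kappa^+$ and $\kappa=\max\{\kappa^-,-\kappa^+,0\}$, and it proves all assertions that do not involve $\kgr$.

\emph{Step 1. The lower endpoint.}
Suppose that Case 1 does not hold, and choose $\nu\in\Y$ with $\int(q^\nu_-)^2\ud\nu>0$. Apply Theorem \ref{thm:approx}(c) with $\rho=0$ and $w=2T+Aq^\nu_-$. Since $\int wq^\nu\ud\nu\to-\infty$ as $A\to\infty$, we obtain $e^-_{N,K}\to-\infty$.

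Suppose next that Case 1 holds. The minimum in \eqref{eq:case1} exists because $\nu\mapsto\int\sqrt{q^\nu_+}\ud\nu$ is continuous on $\Y$. For a minimizing $\nu$, apply Theorem \ref{thm:approx}(c) with $\rho=0$ and
\begin{equation}\label{eq:w}
w=\frac{c}{\sqrt{q^\nu_++\delta}},\qquad c=(1+\delta)\int\sqrt{q_+^\nu+\delta}\ud\nu.
\end{equation}
Here $\int w^{-1}\ud\nu<1$, and $\int wq^\nu\ud\nu\le c\int\sqrt{q^\nu}\ud\nu$, which tends to $\kappa^-$ as $\delta\to0$. This is the required upper bound.

For the lower bound, fix $K$ and take meshes along which $NE\to\liminf_Ne^-_{N,K}$. Pass to a subsequence as in Lemma \ref{lem:limit}, with limit $\nu$. By \eqref{eq:R}, \eqref{eq:unif}, and \eqref{eq:CS},
\[
NE\ge\Big(\int\sqrt{q^\nu_+(t,\bar\alpha(t))}\ud t\Big)^2-K\int q^\nu_-(t,\bar\alpha(t))\ud t-o(1).
\]
The right-hand side tends to $(\int\sqrt{q^\nu}\ud\nu)^2\ge\kappa^-$.

\emph{Step 2. The upper endpoint.}
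For fixed $K$ and $\rho\in\D$, we have
\[
\limsup_{N\to\infty}\ \sup_{\T(N,K)}N\Big(E-\int\Delta t(t)\,\rho(t)\ud t\Big)\le0.
\]
Indeed, this holds for each $\rho^\nu$ by \eqref{eq:b}. It passes to convex combinations, and to $L^2$ limits because $N\Delta t\le K$. If $\rho\le0$, then \eqref{eq:CS} yields $\limsup_Ne^+_{N,K}\le-\half{\rho}$. Hence $\limsup_Ne^+_{N,K}\le\kappa^+$.

For the converse, let $W$ be the convex set of positive $w\in C[0,T]$ with $\int w^{-1}\ud t<1$. For $w\in W$ and large $N$, the recursion $t_{n+1}=\min\{t_n+w(t_n)/N,T\}$ produces at most $N$ steps, and these meshes are graded with profile $w$. For $\rho\in L^\infty$,
\begin{equation}\label{eq:supW}
\sup_{w\in W}\int w\rho\ud t=\begin{cases}-\half{\rho}&\text{if }\rho\le0\text{ a.e.},\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
In the first case, use the Cauchy--Schwarz inequality for one direction. For the other, mollify a multiple of $(|\rho|+\delta)^{-1/2}$, normalized as in \eqref{eq:w}. In the second case, take $w=2T+A\varphi$ with $A\to\infty$, where $\varphi\ge0$ is continuous and $\int\varphi\rho\ud t>0$.

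By Sion's theorem \cite{Sion}, the supremum and the minimum of a separately continuous bilinear form over two convex sets can be interchanged when the set of minimization is compact. With the weak topology on $\D$, this gives
\begin{equation}\label{eq:minimax}
\sup_{w\in W}\min_{\rho\in\D}\int w\rho\ud t=\min_{\rho\in\D}\sup_{w\in W}\int w\rho\ud t=\kappa^+.
\end{equation}
The second minimum is attained by weak lower semicontinuity, so the maximum in \eqref{eq:case2} exists. Now \eqref{eq:graded} and \eqref{eq:minimax} give $\lim_K\liminf_Ne^+_{N,K}\ge\kappa^+$.

\emph{Step 3. Graded meshes.}
The $\liminf$ version of \eqref{eq:kappa} shows that $\kgr\ge\kappa$. In Case 2, equality follows from \eqref{eq:graded} and \eqref{eq:minimax}. In Case 1, all $\rho^\nu$ are nonnegative, and every profile satisfies $\int w^{-1}\ud t\le1$ by Fatou's lemma. Thus \eqref{eq:graded} and the Cauchy--Schwarz inequality give $\kgr\ge\inf_\nu\half{\rho^\nu}$. Equality follows from \eqref{eq:supW}, applied to $-\rho^\nu$.
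\end{proof}

By \eqref{eq:graded}, the remainder is $o(1/N)$ on graded meshes. On general meshes, we show that it cannot have a higher algebraic order once the minimizer can profit from oscillating steps. The idea is that repeated bisection turns any mesh into a graded sequence. The profit disappears in this process, and the remainders along the way must account for it.

\begin{thm}[Remainder]\label{thm:remainder}
Assume (A). Suppose that there is a $\rho\in L^\infty(0,T)$ such that $\rho\le\rho^\nu$ a.e.\ for every $\nu\in\Y$, while
\[
\nu\big(\{(t,a):q^\nu(t,a)<\rho(t)\}\big)>0\qquad\text{for some }\nu\in\Y.
\]
Let $\omega\ge0$ be nondecreasing, with $\int_0^1\omega(s)s^{-1}\ud s<\infty$. Then there are meshes with arbitrarily small $\tau$ on which $R>\tau\omega(\tau)$. In particular, $R=\mathcal{O}(\tau^{1+\gamma})$ fails for every $\gamma>0$.
\end{thm}

\begin{proof}
Suppose that $R\le\tau\omega(\tau)$ on all sufficiently fine meshes. Take such a mesh, and let $E_j$ be the error after all its steps have been bisected $j$ times. The minimizer $\bar\alpha$ is still a step control after one bisection, so \eqref{eq:a} and \eqref{eq:R} give $E_1\le R+\eta/2+C\tau^2$. Since $E_0=R+\eta$, it follows that
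\[
2E_1-E_0\le R+C\tau^2.
\]
We apply this inequality at level $i$, multiply by $2^i$, and sum. The result is
\[
2^jE_j-E_0\le\tau\sum_{i=0}^\infty\omega(2^{-i}\tau)+2C\tau^2=o(\tau).
\]
The bisected meshes form a graded sequence, so \eqref{eq:graded} gives
\[
\lim_{j\to\infty}2^jE_j=\inf_{\nu\in\Y}\int\Delta t(t)\,\rho^\nu(t)\ud t\ge\int\Delta t(t)\,\rho(t)\ud t.
\]
Thus $E\ge\int\Delta t(t)\rho(t)\ud t-o(\tau)$, uniformly over all meshes.

By hypothesis, there are $\nu\in\Y$ and a continuous $\varphi\ge0$ with $\int\varphi\,(q^\nu-\rho)\ud\nu<0$. For $w=2T+A\varphi$, with $A$ large and $\delta$ small, the right-hand side of \eqref{eq:c} is negative. The meshes in \eqref{eq:c} have $\tau=\mathcal{O}(1/N)$, so this is a contradiction.
\end{proof}

For a scalar control, both theorems reduce to conditions on three coefficients.

\begin{cor}[Singular arcs]\label{cor:scalar}
Assume (A) with $\B=[-1,1]$, and suppose that the optimal control $\alpha$ is unique. Write
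\[
q^\alpha(t,a)=q_2(t)a^2+2q_1(t)a+q_0(t),\qquad S:=\{t:|\alpha(t)|<1\}.
\]
\begin{enumerate}
\item[(i)] If $q_1+(q_2)_+\alpha\ne0$ on a subset of $S$ of positive measure, then the conclusion of Theorem \ref{thm:remainder} holds.
\item[(ii)] Suppose that $q^\alpha(t,\alpha(t))\ge0$ a.e., and that $q^\alpha(t,\cdot)>0$ on $[-1,1]$ for $t\in S$. Then $\kappa<\kgr$ if and only if $q_1^2>(q_0q_2)_+$ on a subset of $S$ of positive measure.
\end{enumerate}
\end{cor}

\begin{proof}
The set $\Y$ consists of all Young measures with barycenter $\alpha$, and $\nu_t=\delta_{\alpha(t)}$ outside $S$. Let $\mu_t$ be the probability measure on $\{-1,1\}$ with mean $\alpha(t)$. Among the measures with this mean, $\delta_{\alpha(t)}$ minimizes the integral of a convex function, and $\mu_t$ minimizes that of a concave function. The smallest density is therefore
\[
\rho=q^\alpha(t,\alpha(t))\quad\text{if }q_2\ge0,\qquad \rho=q_2+2q_1\alpha+q_0\quad\text{if }q_2<0.
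\]

For $t\in S$, the condition in (i) means that $\min_{|a|\le1}q^\alpha(t,a)<\rho(t)$. Theorem \ref{thm:remainder} then applies with
\[
\nu_t=\tfrac12(1-|\alpha(t)|)\ud a+|\alpha(t)|\,\delta_{\sgn\alpha(t)}.
\]

In (ii), we are in Case 1. For $t\in S$,
\[
\partial_a^2\sqrt{q^\alpha}=(q_0q_2-q_1^2)(q^\alpha)^{-3/2}.
\]
Hence the minimum $\zeta(t)$ of $\int\sqrt{q^\alpha}\ud\nu_t$ is also attained by $\delta_{\alpha(t)}$ or $\mu_t$, and the choice is measurable in $t$. We obtain $\kappa=(\int\zeta\ud t)^2$ and $\kgr=(\int\sqrt\rho\ud t)^2$, where $\zeta\le\sqrt\rho$, with equality outside $S$.

Let $t\in S$, and note that $q_0>0$. If $q_2\ge0$, then $\zeta<\sqrt\rho$ exactly when $\sqrt{q^\alpha}$ is strictly concave in $a$, that is, when $q_1^2>q_0q_2$. If $q_2<0$, both minima are attained by $\mu_t$. Jensen's inequality is then strict exactly when $q^\alpha(t,1)\ne q^\alpha(t,-1)$, that is, when $q_1\neq0$.
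\end{proof}

We finally turn to the adaptive method in \cite[Algorithm 2.6]{KLSST}. For a fixed $K_0>0$, it stops at a mesh with $N$ steps when
\begin{equation}\label{eq:test}
\Delta t_n^2\max\{|\rho_n|,K_0\sqrt\tau\}<\frac{\TOL}{N}\qquad\text{for all }n.
\end{equation}
The following bound does not depend on how the meshes are produced, and it needs no restriction on $N\tau$.

\begin{thm}[Cost of equidistribution]\label{thm:efficiency}
Assume (A), and suppose that the elements of $\Y$ are ordinary controls with a common Lipschitz constant. Suppose that Case 2 of Theorem \ref{thm:main} holds with $\kappa>0$, and let $\kappa_0:=\sup_{\nu\in\Y}\half{\rho^\nu}$. Then meshes that pass the test \eqref{eq:test} satisfy
\[
\liminf_{\TOL\to0}N\cdot\TOL\ge\frac{\kappa^2}{\kappa_0}.
\]
\end{thm}

\begin{proof}
Consider a sequence with $\TOL\to0$ and $N\cdot\TOL\to\ell<\infty$. Summing \eqref{eq:test} gives $K_0\sqrt\tau\sum_n\Delta t_n^2<\TOL$. Hence $\tau\to0$ and
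\[
\sum_n\Delta t_n^3\le\sqrt\tau\,\TOL/K_0=o(1/N).
\]
The Lipschitz version of \eqref{eq:b} holds with one constant for all $\rho^\nu$, and therefore for all $\rho\in\D$. We apply it to a maximizer in \eqref{eq:case2}. With \eqref{eq:R} and \eqref{eq:CS}, this gives $N\eta\le-\kappa+o(1)$.

On the other hand, \eqref{eq:test} implies
\[
N|\eta|\le\sqrt{N\cdot\TOL}\,\sum_n\Delta t_n\sqrt{|\rho_n|}.
\]
Along a subsequence from Lemma \ref{lem:limit}, the last sum tends to $\int\sqrt{|q^\nu|}\ud\nu$. This is at most $\sqrt{\kappa_0}$, since $\nu$ is an ordinary control. Thus $\kappa\le\sqrt{\ell\kappa_0}$.
\end{proof}

\begin{rem}
If the optimal constant exceeds the prediction $\kappa_0$ of \eqref{eq:law} by some factor, then the test \eqref{eq:test} loses at least that factor once more. This does not conflict with the efficiency theorem of \cite{KLSST}, whose setting has a single limiting density.
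\end{rem}

\section{Examples}\label{sec:examples}
We give three examples in which the relevant quantities can be calculated by hand. The first shows the gain from oscillating steps, the second the failure of the error representation, and the third the cost of equidistribution.

\begin{ex}[A singular arc]\label{ex:singular}
Let $T=1$, $b>0$, and $\B=[-1,c]$ with $c\ge1$. The state $(s,x)$ starts at the origin, and
\[
f=(1,a),\qquad h=x^{10}-x-sa-2bs,\qquad g=sx+bs^2.
\]
This is a variant of \cite[Example 3.2]{KLSST}, started on the singular arc, with a total derivative moved between the running and terminal costs.
\end{ex}

Since $h=x^{10}-\nabla g\cdot f$, we find that
\begin{equation}\label{eq:exJ}
\begin{gathered}
J(\alpha)=\int_0^1X^{10}\ud t,\qquad
\bar J(\alpha)=\sum_n\Delta t_nX_n^{10}+\sum_n\Delta t_n^2(b+\alpha_n),\\
q=b+a-5x^9a.
\end{gathered}
\end{equation}
The unique optimal control is $\alpha=0$, and $u_0=0$. Every $\nu\in\Y$ has $q^\nu=b+a$ and $\rho^\nu\equiv b$. By \eqref{eq:graded}, uniform meshes are the best graded meshes, and $\kgr=b$, as \eqref{eq:law} predicts.

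For $b\ge1$, however, Case 1 and the concavity of the square root give
\[
\kappa=\Big(\frac{c\sqrt{b-1}+\sqrt{b+c}}{1+c}\Big)^2<b.
\]
For $b=1$, the gain is the factor $1+c$, which can be arbitrarily large. For $0<b<1$, Case 3 applies. There are then meshes with no error at all, although the limiting density is a positive constant.

As a concrete case, take $b=5/3$ and $c=1$, so that $\kappa=3/2$. Repeat the three steps $(\sigma,2\sigma,\sigma)$ with the controls $(1,-1,1)$. Then $N=3/(4\sigma)$ and $E\le2\sigma+\sigma^{10}$, so this periodic mesh attains $\kappa$.

\begin{ex}[A first-order remainder]\label{ex:failure}
Take $b=c=1$ in Example \ref{ex:singular}. We show that \eqref{eq:theirs} holds, but that $R/\tau$ tends to a positive limit on a sequence of meshes whose steps are $\tau$ and $\tau/4$.
\end{ex}

We first verify \eqref{eq:theirs}. It is optimal to move towards $x=0$ at full speed. Near the optimal path, the value function is therefore
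\[
u(s,x,t)=g(s,x)+\tfrac1{11}\big(|x|^{11}-(|x|-1+t)_+^{11}\big),
\]
which is bounded in $C^3$ there. Put $p_n:=10\sum_{i=n}^{N-1}\Delta t_iX_i^9$. The dual recursion gives $\lambda_n=\nabla g(t_n,X_n)+(0,p_n)$, so $\lambda_n$ differs from the state gradient of $u$ by at most $|p_n|+X_n^{10}$. Moreover,
\begin{equation}\label{eq:switch}
\frac{\partial\bar J}{\partial\alpha_n}=\Delta t_n(p_{n+1}+\Delta t_n).
\end{equation}
At a minimizer, $\bar\alpha_n=-1$ if $p_{n+1}>0$, and $\bar\alpha_n=1$ if $p_{n+1}<-\tau$.

We claim that $-\tau\le p_n\le0$ on every mesh. Note that $p_0=p_1$ and $p_N=0$. Suppose that $\{i,\dots,j\}\subset\{1,\dots,N\}$ is a maximal run of indices with $p_n>0$. The definition of $p_n$ gives $X_j>0$ and $X_{i-1}\le0$, where we use $X_0=0$ if $i=1$. This is impossible, because $\bar\alpha_n=-1$ for $i-1\le n<j$. A run with $p_n<-\tau$ is excluded in the same way, with the signs reversed.

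Next, let $M=|X_j|=\max_n|X_n|$, and suppose that $M\ge4\tau$. Then $t_j\ge M$. Let $t_i$ be the first node in $[t_j-M/2,t_j]$. We have $t_j-t_i\ge M/4$, and $X_i,\dots,X_j$ have one sign and modulus at least $M/2$. Therefore
\[
\tau\ge|p_i-p_j|\ge10\,(M/4)(M/2)^9.
\]
Thus $M^{10}\le C\tau$, and this also holds if $M<4\tau$. This proves \eqref{eq:theirs}.

We now construct the meshes. Let $\varepsilon=2^{-k}$ with $k$ large, let $\tau=2^{11}\varepsilon^{10}$, and let $r\ge4$ be a power of two. Let $Z$ be the following path with slopes $\pm1$. It rises from $0$ to $\varepsilon$ and then moves back and forth between $\varepsilon$ and $-\varepsilon$. At time $1-3\varepsilon$ it equals $\varepsilon$, and from there it falls to $-2\varepsilon$. We use steps $\tau$ where $Z$ falls, and steps $\tau/r$ where it rises. This mesh consists of dyadic intervals.

For the step control $Z'$, we have $p_n=P(t_n)+\mathcal{O}(\tau\varepsilon^8)$, where
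\[
P(t):=10\int_t^1Z(s)^9\ud s=\begin{cases}Z(t)^{10}-1024\,\varepsilon^{10}&\text{where $Z$ falls,}\\-Z(t)^{10}-1022\,\varepsilon^{10}&\text{where $Z$ rises.}\end{cases}
\]
Since $\tau=2048\,\varepsilon^{10}$ and $\tau/r\le512\,\varepsilon^{10}$, the derivative \eqref{eq:switch} is positive where $Z$ falls and negative where it rises. The function $\bar J$ is convex, so $Z'$ is its unique minimizer. The rising parts have total length $1/2-\varepsilon$, and $\int_0^1Z^{10}\ud t=\varepsilon^{10}/11+\mathcal{O}(\varepsilon^{11})$. From \eqref{eq:exJ} we get, uniformly in $r$,
\begin{equation}\label{eq:fail}
\eta=\frac{(1-2\varepsilon)\tau}{r}+\mathcal{O}(\tau\varepsilon^9),\qquad R=\frac{1+o(1)}{11\cdot2^{11}}\,\tau.
\end{equation}
The choice $r=4$ proves the claim.

If instead $r=\varepsilon^{-2}$, the estimate misses almost all of the error. In this case $N\le r/\tau$. The left-hand side of \eqref{eq:test} is $\mathcal{O}(\tau^2/r^2)$ on the short steps and $\mathcal{O}(\tau^2\varepsilon^5)$ on the long steps. The mesh therefore passes the test with $\TOL=C\varepsilon^{12}$, while $E$ is of exact order $\varepsilon^{10}$, that is, $\TOL^{5/6}$. We do not claim that refinement of a fixed initial grid produces these meshes.

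A sufficiently small regularization does not remove the effect. Replacing the absolute value $|\cdot|$ in $H$ by $\sqrt{(\cdot)^2+\delta^2}$ amounts to adding $-\delta\sqrt{1-a^2}$ to $h$, which leaves the formula for $q$ unchanged. On each of our meshes, the regularized minimizers tend to $Z'$ as $\delta\to0$. Hence \eqref{eq:fail} remains valid if $\delta$ is small enough, depending on the mesh.

\begin{ex}[Several optimal paths]\label{ex:many}
Let $T=1$ and let $k\ge2$ be an integer. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$, and $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Let $\Phi_j$ vanish for $s\le0$ and solve $\Phi_j''(s)=2\psi(ks-j+1)$. Then
\[
\phi(s,x):=\sum_{j=1}^k\Phi_j(s)\,\chi(x/s-j),
\]
extended by zero to $s\le0$, is smooth. The state $(s,x)$ starts at the origin, $|a|\le k+1$, and
\[
f=(1,a),\qquad h=\tfrac12a^2+\phi_s+a\phi_x,\qquad g=-\tfrac12x^2+\prod_{j=1}^k(x-j)^2-\phi.
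\]
\end{ex}

To obtain (A), replace $a^2/2$ by a second control $z$, with $\B=\{(a,z):a^2\le2z\le(k+1)^2\}$. Then
\[
J=\int_0^1z\ud t-\tfrac12X(1)^2+\prod_{j=1}^k(X(1)-j)^2\ge0
\]
by Jensen's inequality. Equality holds exactly for the $k$ constant controls $(j,j^2/2)$. These are extreme points of $\B$, so they are the only elements of $\Y$. Their densities are
\[
\rho^j(t)=-\frac12\frac{\mathrm{d}^2}{\mathrm{d}t^2}\phi(t,jt)=-\psi(kt-j+1).
\]
The supports are disjoint, so a mixture with weights $\theta_j$ has quasi-norm $(\sum_j\sqrt{\theta_j})^2\half{\psi}/k^2$. This is largest for equal weights. Theorem \ref{thm:main}, Lemma \ref{lem:limit}, and Theorem \ref{thm:efficiency} give the following asymptotic values of $N\cdot\TOL$.
\begin{center}
\begin{tabular}{ll}
\hline
Prediction of \eqref{eq:law} for any one optimal path & $\half{\psi}/k^2$\\
Optimal constant $\kappa$ & $\half{\psi}/k$\\
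Uniform meshes with $|E|\le\TOL$ & $\|\psi\|_{L^1}/k$\\
Any meshes that pass the test \eqref{eq:test} & at least $\half{\psi}$\\
\hline
\end{tabular}
\end{center}
If $\psi$ is close in $L^1$ to the indicator function of $(0,1)$, uniform meshes are nearly optimal, while the test \eqref{eq:test} requires at least nearly $k$ times as many steps. The Hamiltonian is smooth near all the optimal paths in this example.

\section{Conclusions}
We have determined the optimal error constant of the Symplectic Euler method under assumption (A), for global discrete minimizers and steps of size $\mathcal{O}(1/N)$. The $L^{1/2}$ law can fail in both directions. Singular arcs can make a problem cheaper than the law predicts, and competing optimal paths can make it more expensive. For Lipschitz Hamiltonians, the a posteriori estimate gives the error up to $o(1/N)$ on graded meshes, but not on all quasi-uniform meshes.

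The results concern the value only, and the controls on oscillating meshes need not converge strongly. Our nearly optimal meshes are constructed from exact solutions. We have not given an adaptive algorithm that finds them, nor determined the optimal constant when steps much longer than $1/N$ are admitted.

\appendix
\section{Proof of Theorem \ref{thm:approx}}
We adjoin the accumulated running cost to the state. Its dual component equals one, and $J$, $\bar J$, and $q$ are unchanged. We may therefore assume that $h=0$ and that $g$ has bounded first and second derivatives. All continuous and discrete states and duals are uniformly bounded, and the functions $q^\alpha$ are uniformly Lipschitz continuous on $[0,T]\times\B$.

\medskip\noindent\emph{Step 1.}
We compare controls that have the same local means. Consider a partition of $[0,T]$ into intervals $I$, and let $\alpha_I\in\B$ be the mean of a control $\alpha$ over $I$. Put $\osc_I(\alpha):=0$ if $\alpha$ is symmetric about the midpoint of $I$, and
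\[
\osc_I(\alpha):=|I|\int_I\|\alpha-\alpha_I\|\ud t
\]
otherwise. By Taylor expansion, the flow across $I$ maps $x$ to
\[
x+|I|f(x,\alpha_I)+\iint_{s,t\in I,\ s<t}f_x(x,\alpha(t))f(x,\alpha(s))\ud s\ud t+\mathcal{O}(|I|^3).
\]
The double integral equals $\frac12|I|^2(f_xf)(x,\alpha_I)+\mathcal{O}(\osc_I(\alpha))$. For a nonsymmetric control, this follows from Lipschitz continuity in $a$. For a symmetric control, reflection of both variables preserves the integrand and exchanges $\{s<t\}$ with $\{s>t\}$. The integral is then half of the integral over $I\times I$, as claimed.

The flow across $I$ has Lipschitz constant at most $e^{C|I|}$. Consequently, if $\alpha_I=\beta_I$ for all $I$, then
\begin{equation}\label{eq:A1}
|J(\alpha)-J(\beta)|\le C\sum_I\big(\osc_I(\alpha)+\osc_I(\beta)+|I|^3\big).
\end{equation}

The nodal values of $(X^\alpha,\lambda^\alpha)$ satisfy the scheme \eqref{eq:scheme} on this partition, with controls $\alpha_I$, up to local defects $\mathcal{O}(|I|^2)$. Apply the discrete Gronwall inequality, first forward for the state and then backward for the dual. It shows that the nodal values are within $C\sum_I|I|^2$ of the solution of the scheme. If $\alpha_I=\beta_I$ for all $I$, we conclude that
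\begin{equation}\label{eq:A2}
|q^\alpha(t,a)-q^\beta(t,a)|\le C\Big(|I|+\sum_{I'}|I'|^2\Big),\qquad t\in I,\quad a\in\B.
\end{equation}

\medskip\noindent\emph{Step 2.}
We prove (a) and the Lipschitz case of (b). Let $\alpha$ be a step control, and put $Q:=\sum_n\Delta t_n^2$ and $d_n:=X_n-X^\alpha(t_n)$. Note that $Q\le T\tau$ and $Q^2\le T\sum_n\Delta t_n^3$. By Step 1, $|d_n|\le CQ$ and
\[
|q(X_n,\lambda_{n+1},\alpha_n)-q^\alpha(t,\alpha_n)|\le C(\Delta t_n+Q),\qquad t\in[t_n,t_{n+1}).
\]
This proves \eqref{eq:a0} and the equivalence of the two expressions in \eqref{eq:a}. Taylor expansion gives
\[
d_{n+1}=d_n+\Delta t_nf_x(X_n,\alpha_n)d_n-\tfrac12\Delta t_n^2(f_xf)(X_n,\alpha_n)+\mathcal{O}(\Delta t_nQ^2+\Delta t_n^2Q+\Delta t_n^3).
\]
Take the scalar product with $\lambda_{n+1}$, use the dual recursion, and sum over $n$. This yields
\[
\lambda_N\cdot d_N=\sum_n\Delta t_n^2\,q(X_n,\lambda_{n+1},\alpha_n)+\mathcal{O}\Big(\sum_n\Delta t_n^3\Big).
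\]
Since $\bar J(\alpha)-J(\alpha)=\lambda_N\cdot d_N+\mathcal{O}(Q^2)$, part (a) follows.

Now let $\alpha$ be a Lipschitz continuous optimal control, and let $\beta$ consist of its means over the steps. By \eqref{eq:A1}, $J(\beta)\le u_0+C\sum_n\Delta t_n^3$. By \eqref{eq:A2},
\[
|q^\beta(t,\beta(t))-q^\alpha(t,\alpha(t))|\le C(\Delta t(t)+Q).
\]
We use $\bar u_0\le\bar J(\beta)$ and \eqref{eq:a} to obtain the Lipschitz case of (b).

\medskip\noindent\emph{Step 3.}
We construct symmetric controls that imitate a given $\nu\in\Y$ with barycenter $\alpha$. Fix $\varepsilon>0$, and split $\B$ into Borel sets $\B_1,\dots,\B_m$ of diameter at most $\varepsilon$. Consider a partition of $[0,T]$ into \emph{cells} $I$, with midpoints $t_I$ and lengths at most $\ell$. Let $\Pi$ denote averaging over the cells. For each integrable $F$, approximation by continuous functions shows that $\|F-\Pi F\|_{L^1}\to0$ as $\ell\to0$, uniformly over the partitions.

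Put $\theta_{I,i}:=\nu(I\times\B_i)$, and omit the indices for which this vanishes. Let $a_{I,i}$ be the $\nu$-mean of $a$ over $I\times\B_i$. It belongs to $\B$ and lies within $\varepsilon$ of every point of $\B_i$. Let $A_I$ be a $1$-periodic function that, in each period, takes the values $a_{I,i}$ on consecutive intervals of lengths $\theta_{I,i}/|I|$. For a phase $\sigma\in[0,1]$, define
\[
\beta^\sigma(t):=A_I\Big(\sigma+\frac{2|t-t_I|}{|I|}\Big),\qquad t\in I.
\]
On each cell, $\beta^\sigma$ is symmetric and has at most $2m$ interior jumps. It spends the time $\theta_{I,i}$ at $a_{I,i}$, so it has the same cell means as $\alpha$. By \eqref{eq:A1} and \eqref{eq:A2},
\begin{equation}\label{eq:A3}
|J(\beta^\sigma)-u_0|\le C\ell\big(\|\alpha-\Pi\alpha\|_{L^1}+\ell\big)=o(\ell),\qquad\|q^{\beta^\sigma}-q^\nu\|_{L^\infty}\le C\ell,
\end{equation}
uniformly in $\sigma$. In addition, for every $t\in I$,
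\begin{equation}\label{eq:A4}
\int_0^1q^\nu(t,\beta^\sigma(t))\ud\sigma=\sum_i\frac{\theta_{I,i}}{|I|}\,q^\nu(t,a_{I,i})=\Pi\rho^\nu(t)+\mathcal{O}(\varepsilon+\ell).
\end{equation}

\medskip\noindent\emph{Step 4.}
We prove (b). Fix a positive integer $k$. Given a mesh with $k\tau\le T$, group consecutive steps into cells with $k\tau\le|I|\le3k\tau$. Let $\bar\beta^\sigma$ be the step control formed by the means of $\beta^\sigma$ over the steps. The two controls differ on at most $2m$ steps per cell, and hence on a set of measure at most $2mT/k$. Applying \eqref{eq:A1} and \eqref{eq:A2} on the mesh itself, we get
\[
|J(\bar\beta^\sigma)-J(\beta^\sigma)|\le C\tau m/k+C\tau^2,\qquad\|q^{\bar\beta^\sigma}-q^{\beta^\sigma}\|_{L^\infty}\le C\tau.
\]
Together with \eqref{eq:a} and \eqref{eq:A3}, this gives
\[
E\le\bar J(\bar\beta^\sigma)-u_0\le\int\Delta t(t)\,q^\nu(t,\beta^\sigma(t))\ud t+C\tau m/k+o(\tau),
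\]
where the last term is uniform in $\sigma$ and in the mesh, for fixed $\varepsilon$ and $k$.

Integration over $\sigma$ removes any correlation between the control and the step size. By \eqref{eq:A4} and $\|\rho^\nu-\Pi\rho^\nu\|_{L^1}\to0$, it gives
\[
E\le\int\Delta t(t)\,\rho^\nu(t)\ud t+C\tau(\varepsilon+m/k)+o(\tau).
\]
The constant $C$ depends only on the data. Choosing first $\varepsilon$ small and then $k$ large proves (b).

\medskip\noindent\emph{Step 5.}
We prove (c). Let $K:=\max w$. Changing $\rho$ alters each side of \eqref{eq:c} by at most $K$ times the $L^1$ norm of the change, so we may assume that $\rho$ is continuous.

Fix $\varepsilon$ and $k$, use $\lfloor N/k\rfloor$ equal cells, and let $\beta:=\beta^0$. Each cell $I$ consists of at most $2m+1$ intervals on which $\beta$ is constant. Cut such an interval, with value $a$, into steps of length $w(t_I,a)/N$, and shorten the last step if necessary. Then $\beta$ is a step control and $\tau\le K/N$. The shortened steps have total length at most $(2m+1)K/k$, and the number of steps is at most
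\begin{equation}\label{eq:A5}
N\Big(\sum_{I,i}\frac{\theta_{I,i}}{w(t_I,a_{I,i})}+\frac{2m+1}{k}\Big).
\end{equation}
Since $\ell=\mathcal{O}(k/N)$, we obtain from \eqref{eq:a} and \eqref{eq:A3} that, as $N\to\infty$,
\begin{equation}\label{eq:A6}
\begin{aligned}
N\Big(E-\int\Delta t(t)\,\rho(t)\ud t\Big)
&\le\int N\Delta t(t)\big(q^\nu(t,\beta(t))-\rho(t)\big)\ud t+o(1)\\
&\le\sum_{I,i}\theta_{I,i}\,\big[w\,(q^\nu-\rho)\big](t_I,a_{I,i})+C'm/k+o(1),
\end{aligned}
\end{equation}
where $C'$ depends only on the data, $K$, and $\rho$.

For a continuous function $F$, the sum $\sum_{I,i}\theta_{I,i}F(t_I,a_{I,i})$ differs from $\int F\ud\nu$ by at most $T$ times the modulus of continuity of $F$ at $\varepsilon+\ell$. We apply this to $F=1/w$ and to $F=w(q^\nu-\rho)$. Choose $\varepsilon$ small and then $k$ large. For all large $N$, the count \eqref{eq:A5} is then at most $N$, and \eqref{eq:A6} implies \eqref{eq:c}. \qed

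\begin{thebibliography}{99}

\bibitem{AB}
G.~Anzellotti and S.~Baldo, \emph{Asymptotic development by $\Gamma$-convergence}, Appl. Math. Optim., 27 (1993), pp.~105--123.

\bibitem{Grids}
\emph{Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems}, preprint, arXiv:2612.16753, 2026.

\bibitem{BR}
R.~Becker and R.~Rannacher, \emph{An optimal control approach to a posteriori error estimation in finite element methods}, Acta Numer., 10 (2001), pp.~1--102.

\bibitem{KLSST}
J.~Karlsson, S.~Larsson, M.~Sandberg, A.~Szepessy, and R.~Tempone, \emph{An a posteriori error estimate for Symplectic Euler approximation of optimal control problems}, arXiv:1407.8330, 2014.

\bibitem{Ksous}
S.~Ksous, S.~Lalvay Segovia, M.~Sandberg, E.~von Schwerin, A.~Szepessy, and R.~Tempone, \emph{Pontryagin-based solver with smoothed Hamiltonian, adaptive $\Delta t$, and PA-bundle refinement}, arXiv:2606.25731, 2026.

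\bibitem{LangSchmitt}
J.~Lang and B.~A. Schmitt, \emph{Variable-stepsize implicit Peer triplets in ODE constrained optimal control}, arXiv:2404.13716, 2024.

\bibitem{Moon}
K.-S. Moon, A.~Szepessy, R.~Tempone, and G.~E. Zouraris, \emph{Convergence rates for adaptive approximation of ordinary differential equations}, Numer. Math., 96 (2003), pp.~99--129.

\bibitem{Nita}
L.~Nita, E.~C. Kerrigan, E.~M.~G. Vila, and Y.~Nie, \emph{Solving optimal control problems with non-smooth solutions using an integrated residual method and flexible mesh}, in Proc. 61st IEEE Conference on Decision and Control, 2022, pp.~1211--1216.

\bibitem{Sandberg}
M.~Sandberg, \emph{Extended applicability of the Symplectic Pontryagin method}, arXiv:0901.4805, 2009.

\bibitem{SS}
M.~Sandberg and A.~Szepessy, \emph{Convergence rates of symplectic Pontryagin approximations in optimal control theory}, M2AN Math. Model. Numer. Anal., 40 (2006), pp.~149--173.

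\bibitem{Sion}
M.~Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958), pp.~171--176.

\bibitem{Strang}
G.~Strang, \emph{On the construction and comparison of difference schemes}, SIAM J. Numer. Anal., 5 (1968), pp.~506--517.

\bibitem{Veliov}
V.~M. Veliov, \emph{On the relationship between continuous- and discrete-time control systems}, Cent. Eur. J. Oper. Res., 18 (2010), pp.~511--523.

\bibitem{Warga}
J.~Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, New York, 1972.

\end{thebibliography}

\end{document}
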